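\documentclass[12pt,a4paper]{article}
\usepackage{mathptmx,amsmath,amssymb,bm,enumerate}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\begin{document}

\title{When do the reflexive generalized inverse and the Moore-Penrose inverse differ only by a scale factor?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
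The reflexive generalized inverse and the Moore-Penrose inverse of a singular sample covariance matrix are known to have different limiting spectra. We ask whether a single scale factor can convert one spectrum into the other. It can, precisely when the logarithm of the $S$-transform of the population spectrum is the sum of a linear and a suitable periodic function. The free log-normal law is the only nondegenerate population spectrum for which this happens at every ratio $c=\lim p/n>1$. At a single ratio there is an infinite-dimensional family of further solutions. We bound their deviation from the free log-normal law and find its exact order, which is exponentially small, as $c\to1$. If the population covariance matrix is a Brownian motion on positive definite matrices, the proportionality holds exactly in distribution for all $p>n$.
\end{abstract}

\section{Introduction}

Let $\bY_n=\bSigma^{1/2}\bX_n$ be a $p\times n$ observation matrix, where $\bX_n$ is the upper left block of an infinite array of i.i.d.\ real random variables with mean zero and variance one. We assume that $p/n\to c\in(1,\infty)$, that the eigenvalues of $\bSigma$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution converges weakly to a law $H$. Throughout the paper we write
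\[
\theta=1-1/c .
\]
The sample covariance matrix $\bS=\frac1n\bY_n\bY_n'$ is singular, and $\theta$ is the limiting share of its zero eigenvalues. We consider two of its generalized inverses:
\begin{itemize}
\item the Moore-Penrose inverse $\bS^+=\left(\frac1n\bY_n\bY_n'\right)^+$, which is a function of the data;
\item the reflexive inverse $\bS^-=\bSigma^{-1/2}\left(\frac1n\bX_n\bX_n'\right)^+\bSigma^{-1/2}$, which is easier to analyse but depends on the unknown $\bSigma$.
\end{itemize}

The limiting spectral distribution $P^+$ of $\bS^+$ was derived in \cite{BDP}. Bodnar and Parolya \cite{BP} derived the limit $P^-$ for $\bS^-$ and compared the two through the normalized Frobenius loss $NFL=\|\bS^-\|_F^2/\|\bS^+\|_F^2-1$. They concluded that the two inverses behave very differently, unless $\bSigma$ is a multiple of the identity or $c$ is close to one. Finite-sample moments are studied in \cite{CF,IvR}, and further asymptotic properties of $\bS^+$ in \cite{BP24}.

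A large $NFL$ does not tell us whether the two spectra differ in shape or only in scale. In the second case, the spectrum of the unobservable $\bS^-$ can be read off from that of $\bS^+$. We call the inverses \emph{proportional at $c$ with factor $\rho$} if $P^-$ is the image of $P^+$ under $x\mapsto\rho x$. In terms of the eigenvalues $\lambda_1\geq\lambda_2\geq\dots$, this means that $\lambda_i(\bS^-)/\lambda_i(\bS^+)$ is close to $\rho$ for all but $o(n)$ indices $i\leq n$. For which populations does this happen? We are not aware of earlier work on this question.

The answer is the free log-normal law, together with certain periodic perturbations of it. This law was introduced in \cite{BV92,Biane} and describes long products of random matrices (see, e.g., \cite{Kemp,Li}). The closest work in free probability is that of Perales and Yang \cite{PY}. They study free compression $F^c_\infty$ and its conjugate $F^c_0$ under $x\mapsto1/x$, and show that both fix the Cauchy law and preserve the Marchenko-Pastur family up to dilation. In their notation, our problem turns out to be the equation $F_\infty^cH=\mathrm{Dil}_\rho F_0^cH$.

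Section 2 gives a criterion for proportionality and determines which sets of ratios characterize the free log-normal law. Section 3 shows how far a solution at a single ratio can be from that law, and estimates $\rho$ from the data. Section 4 contains an exact finite-sample result and a numerical illustration, and Section 5 is a summary.

\section{Asymptotic proportionality of $\bS^+$ and $\bS^-$}

Let $m_G(z)=\int(\tau-z)^{-1}dG(\tau)$ be the Stieltjes transform of $G$. By Theorem 1 of \cite{BP}, the empirical spectral distributions of $\bS^\pm$ converge weakly almost surely to laws $P^\pm$, and $m_\pm=m_{P^\pm}(z)$ satisfy for $z\in\C^+$
\begin{align}
m_+&=-\frac1z\left(2-c^{-1}+\int\frac{dH(\tau)}{z\tau c(zm_++1)-1}\right),\label{mplus}\\
m_-&=-\frac1z-\frac1z\int\frac{dH(\tau)}{\tau cz^2m_-\left(1-\frac{c}{1-c-czm_-}\right)-1}.\label{mminus}
\end{align}

For a probability measure $\mu$ on $(0,\infty)$, the function $w_\mu(z)=\int\frac{z}{z+\tau}d\mu(\tau)$ increases from $0$ to $1$ on $z>0$. We define $L_\mu$ on $(0,1)$ by
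\begin{equation}\label{L}
\log z=\log\frac{w}{1-w}+L_\mu(w),\qquad w=w_\mu(z).
\end{equation}
Thus $L_\mu(w)=-\log\mathcal S_\mu(w-1)$, where $\mathcal S_\mu$ is Voiculescu's $S$-transform. The function $L_\mu$ determines $\mu$, and dilating $\mu$ by $\rho$ adds $\log\rho$ to it. By Lemmas 2 and 4 of \cite{HM}, it is strictly increasing unless $\mu$ is a point mass, and its limits at the endpoints are given by
\begin{equation}\label{ends}
e^{-L_\mu(0)}=\int\tau^{-1}d\mu(\tau),\qquad e^{L_\mu(1)}=\int\tau\,d\mu(\tau).
\end{equation}

Let $\mathcal M$ be the set of probability measures with compact support in $(0,\infty)$. For $\mu\in\mathcal M$, the function $w_\mu$ is analytic and locally invertible at $0$ and at $\infty$, so $L_\mu$ is analytic in a neighbourhood of $[0,1]$. The law $\mu$ is \emph{free log-normal} with parameter $t>0$ if $L_\mu(w)=tw+\mathrm{const}$.

Theorem \ref{th1} shows that passing from $\bS^+$ to $\bS^-$ shifts the argument of $L_H$ by $\theta$. Its first part is only a reformulation of \eqref{mplus} and \eqref{mminus}.

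\begin{theorem}\label{th1}
Let $H\in\mathcal M$ and $c>1$.
\begin{enumerate}[(i)]
\item We have $P^\pm=\theta\delta_0+(1-\theta)Q^\pm$ with probability measures $Q^\pm$ on $(0,\infty)$. For $0<v<1$ and $w=(1-v)/c$,
\[
L_{Q^+}(v)=-\log(c-v)-L_H(w+\theta),\qquad L_{Q^-}(v)=-\log(c-v)-L_H(w).
\]
\item The inverses are proportional at $c$ with factor $\rho=e^{t\theta}$ if and only if $L_H(w)=tw+\phi(w)$ on $[0,1]$, where $\phi$ is real analytic on $\R$ with period $\theta$. In this case $t>0$, unless $H$ is a point mass.
\item If $m_H$ is an algebraic function and $H$ is not a point mass, then the inverses are not proportional at any $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both inverses have rank at most $n$, so the decomposition holds with probability measures $Q^\pm$ on $[0,\infty)$. Fix $x>0$, and put $v=\int\frac{x}{x+\tau}dQ^\pm(\tau)\in(0,1]$ and $w=(1-v)/c$. Then $x\,m_{P^\pm}(-x)=1-w$. Letting $z\to-x$ in \eqref{mplus} and \eqref{mminus} gives, respectively,
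\[
w+\theta=\int\frac{dH(\tau)}{1+cxw\tau},\qquad
w=\int\frac{dH(\tau)}{1+cx(1-w)(c-v)\tau/v}.
\]
Both equations exclude $w=0$. We now use $\int(1+a\tau)^{-1}dH(\tau)=w_H(1/a)$ and \eqref{L}, together with $w+\theta=(c-v)/c$. The two equations become
\[
x=\frac{v\,e^{-L_H(w+\theta)}}{(1-v)(c-v)},\qquad x=\frac{v\,e^{-L_H(w)}}{(1-v)(c-v)}.
\]
Since $L_H$ is bounded, $v\to0$ as $x\to0$, so $Q^\pm$ has no atom at zero. A comparison with \eqref{L} proves (i).

(ii) By (i), proportionality is equivalent to $L_H(w+\theta)=L_H(w)+\log\rho$ for $0<w<1-\theta$. By analyticity this identity also holds near $w=0$. Hence it is equivalent to the existence of an analytic $\theta$-periodic extension of $L_H(w)-tw$. The sign of $t$ follows from the monotonicity of $L_H$.

(iii) Suppose that the inverses are proportional, and let $L(w)=tw+\phi(w)$ on $\R$. The function $w_H(z)=zm_H(-z)$ is algebraic. Substituting $z=e^{L(w)}w/(1-w)$ gives a nonzero polynomial $q$ with $q(w,e^{L(w)})=0$ on $(0,1)$, and hence on $\R$. The roots of $q(w,\cdot)$ grow at most polynomially as $w\to\infty$, which contradicts $t>0$.
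\end{proof}

Part (iii) covers populations with finitely many distinct eigenvalues, Marchenko-Pastur spectra and the covariance matrices of ARMA processes. For $t>0$ we denote by $\mathcal H(c,t)$ the set of all $H\in\mathcal M$ for which the inverses are proportional at $c$ with factor $e^{t\theta}$.

Not every function of the form in (ii) comes from a probability measure, so we need a way to construct such measures. For $\ell>0$ and $r\geq0$ let
\[
g_\ell(r)=2\arctan\frac{\ell}{2r},\qquad g_\ell(0)=\pi .
\]
For $r>0$ this is the largest angle under which a real interval of length $\ell$ is seen from a point with imaginary part $r$. The function $g_\ell$ is convex and decreasing. We write $h_\ell=h_\ell(t)$ for the positive root of
\begin{equation}\label{h}
t\,h_\ell=g_\ell(h_\ell),
\end{equation}
and put $h=h_1$. The next lemma is in the spirit of the result of Bercovici and Voiculescu \cite{BV95} that small analytic perturbations of the $R$-transform of the semicircle law are again $R$-transforms.

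\begin{lemma}\label{construct}
Let $a$ and $b$ be real trigonometric polynomials with period $\delta$, let $t>0$, and put $W(u)=u+a(u)$ and $\Lambda(u)=tu+b(u)$. Suppose that for some $y>0$
\begin{equation}\label{top}
\Im W(u)>0\quad\text{and}\quad\Im\Lambda(u)\geq g_1(\Im W(u))\qquad\text{whenever }\Im u=y .
\end{equation}
Then $W'>0$ on $\R$, and there is $H\in\mathcal M$ with $L_H=\Lambda\circ W^{-1}$ on $[0,1]$. Moreover, $\Lambda(W^{-1}(w))-tw$ has period $\delta$.
\end{lemma}

\begin{proof}
The functions $\Im W$ and $\Im\Lambda$ are harmonic and periodic. They vanish on $\R$ and are positive on the line $\Im u=y$. Hence they are positive in $D=\{0<\Im u<y\}$, and $W',\Lambda'>0$ on $\R$. Define on $D$
\[
Z=\log\frac{W}{1-W}+\Lambda .
\]
The imaginary part of the logarithm is $\pi$ minus the angle under which $[0,1]$ is seen from $W$. In particular, $\Im Z>0$. Let $I$ be the real interval on which $0<W<1$. The boundary behaviour of $Z$ is as follows:
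\begin{itemize}
\item $Z$ is analytic across $I$ and maps $I$ onto $\R$ with $Z'>0$;
\item $|\Re Z|\to\infty$ at the endpoints of $I$;
\item $\liminf\Im Z\geq\pi$ at the remaining real points, at infinity and, by \eqref{top}, on the line $\Im u=y$.
\end{itemize}
Thus, with $\Pi^+=\{0<\Im\zeta<\pi\}$, the map $Z:Z^{-1}(\Pi^+)\to\Pi^+$ is proper, and all points of $\Pi^+$ have the same finite number of preimages, counted with multiplicity. As $\zeta$ tends to a real point, its preimages can accumulate only at the corresponding point of $I$, where $Z$ is locally univalent. So this number is one.

It follows that $f(z)=W(Z^{-1}(\log z))$ maps $\C^+$ analytically into itself and extends analytically across $(0,\infty)$, where it increases from $0$ to $1$. By the representation of complete Bernstein functions \cite[Theorem 6.2]{SSV}, $f(z)=\alpha+\beta z+\int\frac{z}{z+\tau}dH(\tau)$ with $\alpha,\beta\geq0$ and a measure $H$ on $(0,\infty)$. The two limits force $\alpha=\beta=0$ and total mass one. Comparison with \eqref{L} gives $L_H=\Lambda\circ W^{-1}$.

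This function is analytic at $0$ and $1$. Inverting $z=e^{L_H(w)}w/(1-w)$ near these points shows that $w_H$ is analytic at $0$ and at $\infty$, so $H\in\mathcal M$ by Stieltjes inversion. The periodicity follows from $W(u+\delta)=W(u)+\delta$ and $\Lambda(u+\delta)=\Lambda(u)+t\delta$.
\end{proof}

\begin{theorem}\label{th2}
Let $\mathcal C$ be a nonempty subset of $(1,\infty)$.
\begin{enumerate}[(i)]
\item A free log-normal law with parameter $t$ belongs to $\mathcal H(c,t)$ for every $c>1$.
\item Suppose that $\mathcal C$ is infinite, or contains $c_1,c_2$ such that $(1-1/c_1)/(1-1/c_2)$ is irrational. If $H\in\mathcal M$ is not a point mass and the inverses are proportional at every $c\in\mathcal C$, then $H$ is free log-normal.
\item Otherwise, let $\delta>0$ be such that all numbers $1-1/c$, $c\in\mathcal C$, are integer multiples of $\delta$. For every $t>0$, every real trigonometric polynomial $b$ with period $\delta$ and all sufficiently small $\varepsilon>0$, there is $H\in\bigcap_{c\in\mathcal C}\mathcal H(c,t)$ with $L_H(w)=tw+\varepsilon b(w)$.
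\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{construct} with $a=b=0$ and $y=h$ shows that the law belongs to $\mathcal M$. Now apply Theorem \ref{th1}(ii).

(ii) Proportionality at one ratio extends $L_H'$ to a real analytic function on $\R$. By the identity theorem, every number $1-1/c$ with $c\in\mathcal C$ is a period of this function. If $L_H'$ were not constant, its periods would form a group $\delta\mathbb Z$. Such a group has finitely many points in $(0,1)$, and their ratios are rational. Hence $L_H'$ is constant.

(iii) For $y=h+1$ we have $ty>g_1(y)$. So \eqref{top} holds for $W(u)=u$ and $\Lambda(u)=tu+\varepsilon b(u)$ when $\varepsilon$ is small.
\end{proof}

For example, proportionality at infinitely many integer ratios forces the free log-normal law, while no finite set of rational ratios does. For $H\in\mathcal H(c,t)$ the asymptotic $NFL$, which is the ratio of the second moments of $P^-$ and $P^+$ minus one, equals $e^{2t\theta}-1$. It can therefore be arbitrarily large although the two spectra have the same shape. The matrices themselves are not proportional. Indeed, $\tr(\bS^+\bS^-)=\|\bS^+\|_F^2$ (see \cite{BP}), so no multiple of $\bS^+$ is closer to $\bS^-$ in the Frobenius norm than $\bS^+$.

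\section{Quantification of the deviation from the free log-normal law}

The perturbations in Theorem \ref{th2}(iii) are small by construction. We now bound the deviation of \emph{every} solution at a single ratio. For $H\in\mathcal H(c,t)$ let
\[
\Delta(H)=\max_{0\leq w\leq1}|L_H(w)-L_H(0)-tw|,\qquad \Delta(c,t)=\sup_{H\in\mathcal H(c,t)}\Delta(H).
\]
By Theorem \ref{th1}(i) and \eqref{ends}, $L_H(1-1/c')-L_H(0)$ is the logarithm of the ratio of the means of $P^-$ and $P^+$ at the ratio $c'$. Thus $\Delta(H)$ is the largest error made when this quantity is predicted, for all $c'$, from the factor at the single ratio $c$.

\begin{theorem}\label{th3}
Let $t>0$, and let $h_\ell$ and $h=h_1$ be given by \eqref{h}.
\begin{enumerate}[(i)]
\item For every $c>1$,
\[
\Delta(c,t)\leq\frac{4t\,h_{1/c}}{\sinh^2(\pi h_{1/c}/\theta)} .
\]
\item There are positive constants $K_1,K_2$, depending only on $t$, such that for $\theta<\min(1/2,h^2)$
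\[
K_1\sqrt\theta\,e^{-2\pi h/\theta}\leq\Delta(c,t)\leq K_2\sqrt\theta\,e^{-2\pi h/\theta}.
\]
\end{enumerate}
\end{theorem}

The proof rests on a partial converse of Lemma \ref{construct}. The analytic continuation of $L_H$ may have branch points, so we first uniformize it.

\begin{lemma}\label{uniform}
Let $H\in\mathcal H(c,t)$, let $\ell=1/c=1-\theta$, and let $L(w)=tw+\phi(w)$ be the extension of $L_H$ to $\R$. There are $y>0$ and analytic functions $W,\Lambda$ on $\{|\Im u|<y\}$ with the following properties.
\begin{enumerate}[(a)]
\item $W$ maps $\R$ onto $\R$, and $\Lambda=L\circ W$ on $\R$.
\item $W(u)-u$ and $\Lambda(u)-tu$ have period $\theta$.
\item $\Im W>0$ and $0\leq\Im\Lambda<\pi$ for $0<\Im u<y$.
\item For almost all $x\in\R$, the vertical limits $W^*,\Lambda^*$ at $x+iy$ exist and satisfy $\Im\Lambda^*=g_\ell(\Im W^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a measure for every interval of length $\ell$.} Let $\mu\in\mathcal M$ and $0<\beta\leq1$. The compression of $\mu$ by a free projection of trace $\beta$ is supported in the convex hull of the support of $\mu$ and has the $S$-transform $\mathcal S_\mu(\beta z)$ (see \cite{NS}). Its function $L$ is therefore $L_\mu(1-\beta+\beta v)$. By \eqref{L}, the image of $\mu$ under $\tau\mapsto1/\tau$ has the function $-L_\mu(1-v)$. Combining these operations, we see that the restriction of $L_\mu$ to any subinterval, rescaled to $[0,1]$, again belongs to a member of $\mathcal M$.

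Every interval $[s,s+\ell]$ lies in some $[k\theta,k\theta+1]$ with $k\in\mathbb Z$, and $L(k\theta+v)=L_H(v)+kt\theta$. Hence for every $s\in\R$ there is $\mu_s\in\mathcal M$ with $L_{\mu_s}(v)=L(s+\ell v)$.

Let $\Pi=\{|\Im\zeta|<\pi\}$ and $E_s=(\C\setminus\R)\cup(s,s+\ell)$. The function $J_s(w)=\log\frac{w-s}{s+\ell-w}$ maps $E_s$ conformally onto $\Pi$. For $\zeta\in\Pi$ put
\[
W_s(\zeta)=s+\ell\,w_{\mu_s}(e^\zeta),\qquad\Lambda_s(\zeta)=\zeta-J_s(W_s(\zeta)),\qquad\gamma_s=(W_s,\Lambda_s).
\]
For real $\zeta$, the value $W_s(\zeta)$ is the unique solution of $J_s(w)+L(w)=\zeta$, so $\Lambda_s=L\circ W_s$ there. This solution is continuous in $s$. The functions $w_\mu(e^\zeta)$ are locally bounded on $\Pi$ uniformly in $\mu$, so by Vitali's theorem $W_s(\zeta)$ is jointly continuous on $\R\times\Pi$.

If $\Im\zeta>0$, then $\Im W_s>0$ and $|\Im\Lambda_s|<\pi$. With $z=e^\zeta$ we also have $e^{\Lambda_s}=\left(\int(z+\tau)^{-1}d\mu_s(\tau)\right)^{-1}-z$, whose imaginary part is nonnegative by the Cauchy-Schwarz inequality. Hence $0\leq\Im\Lambda_s<\pi$.

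\emph{Step 2: the curves $\gamma_s$ form one Riemann surface.} Define
\[
O_s=\{(w,\eta)\in E_s\times\C:\ J_s(w)+\eta\in\Pi\},\qquad F_s(w,\eta)=W_s(J_s(w)+\eta)-w .
\]
The zero set $\Gamma_s$ of $F_s$ in $O_s$ equals $\gamma_s(\Pi)$, and $\gamma_s$ has the analytic inverse $J_s(w)+\eta$. Let $\mathcal X=\bigcup_s\Gamma_s\subset\C^2$. We claim that
\begin{equation}\label{closed}
\mathcal X\cap O_s=\Gamma_s\qquad\text{for every }s.
\end{equation}

Fix $P=(w,\eta)\in\mathcal X$, and put $A=\{s:P\in O_s\}$ and $s(P)=\Re w-\ell/2$. If $w$ is real, then so is $\eta$, and $A=(w-\ell,w)$. If $\Im w>0$, then $s\in A$ exactly when $\Im\eta$ is smaller than the angle under which $[s,s+\ell]$ is seen from $w$. This angle is a unimodal function of $s$, with maximum $g_\ell(\Im w)$ at $s(P)$. The case $\Im w<0$ is symmetric. In all cases $A$ is an open interval containing $s(P)$.

The set $\{s\in A:F_s(P)=0\}$ is nonempty, and it is closed in $A$ by continuity. To see that it is open, let $P=\gamma_s(\zeta)$, and choose a relatively compact domain $V\subset\Pi$ containing $\zeta$ and $0$. For $s'$ near $s$ we have $\gamma_s(V)\subset O_{s'}$. The analytic function $F_{s'}\circ\gamma_s$ vanishes on $V\cap\R$, because $\Lambda_s=L\circ W_s$ there. Hence it vanishes on $V$, and $F_{s'}(P)=0$. So the set is all of $A$, which proves \eqref{closed}.

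Thus $\mathcal X$ is a Riemann surface embedded in $\C^2$. The continuous map $(s,\zeta)\mapsto\gamma_s(\zeta)$ from $\R\times\Pi$ to $\mathcal X$ has the continuous right inverse $P\mapsto(s(P),J_{s(P)}(w)+\eta)$. Therefore $\mathcal X$ is contractible. The nonconstant function $\eta$ has a bounded imaginary part on $\mathcal X$, so $\mathcal X$ is conformally a disc.

\emph{Step 3: the coordinate $u$.} Complex conjugation is an anticonformal involution of $\mathcal X$, and its fixed set is the graph of $L$ over $\R$. This graph is therefore a hyperbolic geodesic. We identify $\mathcal X$ with a horizontal strip in such a way that the graph becomes the real axis, oriented by increasing $w$.

Since $\mu_{s+\theta}$ is the dilation of $\mu_s$ by $e^{t\theta}$, the map $(w,\eta)\mapsto(w+\theta,\eta+t\theta)$ sends $\Gamma_s$ onto $\Gamma_{s+\theta}$. It is an automorphism of $\mathcal X$ which moves the real axis along itself, and so it is a translation of the strip. We scale the strip so that this translation is $u\mapsto u+\theta$. Let $y$ be the resulting half-width, and let $W,\Lambda$ be the coordinates $w,\eta$ as functions of $u$. Then (a) and (b) hold. Property (c) follows from Step 1, because $W'>0$ on $\R$ and $\Im W\neq0$ off $\R$.

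\emph{Step 4: boundary values.} By (c) and Fatou's theorem, finite vertical limits $P^*=(W^*,\Lambda^*)$ exist almost everywhere. Step 2 gives $\Im\Lambda<g_\ell(\Im W)$ for $0<\Im u<y$, so $\Im\Lambda^*\leq g_\ell(\Im W^*)$. If this inequality were strict, then $P^*$ would lie in $O_s$ for $s=\Re W^*-\ell/2$. By \eqref{closed}, $\mathcal X\cap O_s$ is closed in $O_s$, so $P^*\in\mathcal X$. The points $x+iy'$ would then converge inside the open strip as $y'\uparrow y$, which is impossible. This proves (d).
\end{proof}

\paragraph{Proof of Theorem \ref{th3}:}
(i) Take $H\in\mathcal H(c,t)$ and apply Lemma \ref{uniform}. Write $\langle\cdot\rangle$ for the average over a period, and put $r=\Im W^*$. By (a) and (b), the averages of $\Im W$ and $\Im\Lambda$ on the line $\Im u=y'$ are $y'$ and $ty'$.

The positive harmonic function $\Im W$ has a boundary measure $r\,dx+d\sigma$ on the line $\Im u=y$, where $\sigma\geq0$ is singular. The bounded function $\Im\Lambda$ has the boundary measure $g_\ell(r)\,dx$. Hence
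\begin{equation}\label{means}
\langle r\rangle\leq y,\qquad\langle g_\ell(r)\rangle=ty .
\end{equation}
Jensen's inequality gives $ty\geq g_\ell(\langle r\rangle)\geq g_\ell(y)$, that is, $y\geq h_\ell$.

The function $\psi=\Lambda-tW$ is periodic and equals $\phi\circ W$ on $\R$. The boundary measure of $\Im\psi$ is $(g_\ell(r)-tr)\,dx-t\,d\sigma$. It has mean zero, so its total variation per unit length is $2N$, where
\[
N=\langle(g_\ell(r)-tr)_+\rangle\leq ty .
\]
Write $\psi(u)=A_0+\sum_{k\geq1}A_k\sin(2\pi ku/\theta+\omega_k)$ with real $A_k,\omega_k$. Then
\[
\Im\psi(x+iy')=\sum_{k\geq1}A_k\sinh(2\pi ky'/\theta)\cos(2\pi kx/\theta+\omega_k),
\]
and letting $y'\uparrow y$ gives $|A_k|\sinh(2\pi ky/\theta)\leq4N$. With $q=e^{-2\pi y/\theta}$ we obtain
\begin{equation}\label{fourier}
\Delta(H)\leq2\sum_{k\geq1}|A_k|\leq8N\sum_{k\geq1}\frac{2q^k}{1-q^{2k}}\leq\frac{16Nq}{(1-q)^2}=\frac{4N}{\sinh^2(\pi y/\theta)} .
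\end{equation}
Part (i) follows, since $N\leq ty$, $y\geq h_\ell$, and $y/\sinh^2(\pi y/\theta)$ decreases in $y$.

(ii) We start with the upper bound. Below, $K$ denotes positive constants depending only on $t$. We have $1/2<\ell<1$. Also $\ell h\leq h_\ell\leq h$, because $g_\ell(\ell h)=th\geq t\ell h$ and $g_\ell\leq g_1$. Let
\[
B(r)=g_\ell(r)-g_\ell(h_\ell)-g_\ell'(h_\ell)(r-h_\ell)\geq0 .
\]
The second derivative $g_\ell''(r)=2\ell r/(r^2+\ell^2/4)^2$ is nonnegative, and it is bounded away from zero on $[h_\ell/2,h_\ell]$ uniformly in $\ell$. Hence $(h_\ell-r)_+^2\leq KB(r)$ for $r\geq0$. By \eqref{means} and \eqref{h},
\[
\langle B(r)\rangle\leq(t+|g_\ell'(h_\ell)|)(y-h_\ell)\leq K(y-h_\ell).
\]
Moreover, $(g_\ell(r)-tr)_+\leq K(h_\ell-r)_+$. The Cauchy-Schwarz inequality now gives $N\leq K\sqrt{y-h_\ell}$. We insert this into \eqref{fourier} and maximize over $y\geq h_\ell$:
\[
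\Delta(H)\leq K\sqrt{y-h_\ell}\,e^{-2\pi y/\theta}\leq K\sqrt\theta\,e^{-2\pi h_\ell/\theta}\leq Ke^{2\pi h}\sqrt\theta\,e^{-2\pi h/\theta}.
\]

For the lower bound we apply Lemma \ref{construct} with
\[
y=h+\frac{3\theta}{t},\qquad a(u)=\sqrt\theta\,\frac{\sin(2\pi u/\theta)}{\sinh(2\pi y/\theta)},\qquad b(u)=g_1'(y)\,a(u).
\]
At $u=x+iy$ we have $\Im W=y+\xi$ with $\xi=\sqrt\theta\cos(2\pi x/\theta)$, and $y+\xi>0$ since $\theta<h^2$. Using $g_1''\leq3\sqrt3<6$ and $g_1(y)\leq th$, we get
\[
g_1(y+\xi)\leq g_1(y)+g_1'(y)\xi+3\theta\leq ty+g_1'(y)\xi=\Im\Lambda .
\]
So \eqref{top} holds, and we obtain a law $H\in\mathcal H(c,t)$. For this law $\phi(W(u))=(g_1'(y)-t)a(u)$, and $W$ maps $[0,\theta]$ onto itself. Since $g_1'<0$,
\[
\Delta(H)\geq\frac{t\sqrt\theta}{\sinh(2\pi y/\theta)}\geq2te^{-6\pi/t}\sqrt\theta\,e^{-2\pi h/\theta}.
\]
\hfill$\square$\medskip

The factor $\rho$ depends on the unknown $H$. Corollary \ref{cor} shows that it can be recovered from two observable traces, with an error controlled by Theorem \ref{th3}.

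\begin{corollary}\label{cor}
Let $H\in\mathcal H(c,t)$, $\rho=e^{t\theta}$ and
\[
\hat\rho=\left(\frac{(p-n)\,\tr(\bS)\,\tr(\bS^+)}{p\,n^2}\right)^{(p-n)/n}.
\]
Then $\hat\rho$ converges almost surely to a limit $\rho_\infty$ with $|\log\rho_\infty-\log\rho|\leq(c-1)\Delta(c,t)$. If $H$ is free log-normal or $c/(c-1)$ is an integer, then $\rho_\infty=\rho$.
\end{corollary}

\begin{proof}
By \cite{Tikh}, the smallest eigenvalue of $\frac1n\bX_n'\bX_n$ tends to $(\sqrt c-1)^2$ almost surely, so $\|\bS^+\|$ stays bounded. The spectral distributions of $\bS$ are uniformly integrable, because $\lambda_i(\bS)\leq\|\bSigma\|\lambda_i(\frac1n\bX_n\bX_n')$ and the spectral distribution of $\frac1n\bX_n\bX_n'$ converges together with its mean. Theorem \ref{th1}(i) and \eqref{ends} therefore give
\[
\frac{\tr(\bS^+)}{n}\to\int x\,dQ^+(x)=\frac{e^{-L_H(\theta)}}{c-1},\qquad
\frac{\tr(\bS)}{n}\to\int\frac{dQ^+(x)}{x}=c\,e^{L_H(1)} .
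\]
Hence $\log\rho_\infty=(c-1)(L_H(1)-L_H(\theta))=t\theta+(c-1)(\phi(1)-\phi(0))$. The last term is at most $(c-1)\Delta(H)$ in absolute value. It vanishes if $\phi$ is constant or $1/\theta$ is an integer.
\end{proof}

\section{Finite samples and numerical illustration}

The free log-normal law has a counterpart in finite dimension, the Brownian motion on positive definite matrices \cite{NRW,OC}. Let $\bB_s$ be a $p\times p$ matrix of independent standard Brownian motions, and let $\bG_s$ solve the It\^o equation
\begin{equation}\label{sde}
d\bG_s=\varepsilon\,\bG_s\,d\bB_s,\qquad\bG_0=\bI,\qquad\varepsilon=(2p)^{-1/2}.
\end{equation}
The two properties of this process used below, its behaviour under inversion and under compression, are classical. We include their short derivation to fix the constants.

\begin{theorem}\label{th4}
Let $1\leq n<p$.
\begin{enumerate}[(i)]
\item Let $\bSigma=\bG_t\bG_t'$, and let $\bX_n$ be any random matrix of rank $n$ which is independent of $\bSigma$. Then, with $\rho=e^{t(1-n/p)}$,
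\begin{equation}\label{exact}
(\lambda_1(\bS^-),\dots,\lambda_n(\bS^-))\stackrel{d}{=}\rho\,(\lambda_1(\bS^+),\dots,\lambda_n(\bS^+)).
\end{equation}
\item If $\bSigma$ is nonrandom, $\bX_n$ has i.i.d.\ standard normal entries and \eqref{exact} holds for some $\rho$, then $\bSigma$ is a multiple of $\bI$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bX_n=\sqrt n\,\bU\bR$ with $\bR=(\frac1n\bX_n'\bX_n)^{1/2}$ and $\bU'\bU=\bI$. The nonzero eigenvalues of $\bS^+$ and of $\bS^-$ are, respectively, the eigenvalues of
\begin{equation}\label{small}
\bR^{-1}(\bU'\bSigma\bU)^{-1}\bR^{-1}\qquad\text{and}\qquad\bR^{-1}\bU'\bSigma^{-1}\bU\bR^{-1}.
\end{equation}

(i) We condition on $\bX_n$. Let $\bSigma^{(k)}$ denote $\bG_t\bG_t'$ when \eqref{sde} is solved in dimension $k$ with the same $\varepsilon$. Put $\bM=\bU'\bG$ and $\bA=\bM\bM'$. The matrix $\bV=\bA^{-1/2}\bM$ has orthonormal rows, so $d\tilde\bB=\bV\,d\bB\,\bV'$ defines an $n\times n$ standard Brownian motion. It\^o's formula gives
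\[
d\bA=\varepsilon\bA^{1/2}(d\tilde\bB+d\tilde\bB')\bA^{1/2}+\varepsilon^2p\,\bA\,ds,\qquad\bA_0=\bI .
\]
The process in dimension $n$ satisfies the same equation with $n$ in place of $p$. The coefficients are smooth on the cone of positive definite matrices, which the solutions never leave, so uniqueness in law holds. Consequently,
\[
\bU'\bSigma^{(p)}\bU\stackrel{d}{=}e^{\varepsilon^2(p-n)t}\,\bSigma^{(n)} .
\]
In any dimension $k$, the matrix $\tilde\bG=(\bG')^{-1}$ satisfies $d\tilde\bG=-\varepsilon\tilde\bG\,d\bB'+\varepsilon^2\tilde\bG\,ds$. Hence $(\bSigma^{(k)})^{-1}\stackrel{d}{=}e^{2\varepsilon^2t}\bSigma^{(k)}$. The two identities together give
\[
\bU'\bSigma^{-1}\bU\stackrel{d}{=}e^{\varepsilon^2(2+p-n)t}\,\bSigma^{(n)},\qquad
(\bU'\bSigma\bU)^{-1}\stackrel{d}{=}e^{\varepsilon^2(2-p+n)t}\,\bSigma^{(n)} .
\]
The ratio of the two constants is $e^{2\varepsilon^2(p-n)t}=\rho$, and \eqref{small} yields \eqref{exact}.

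(ii) Here $\bU$ is uniformly distributed and independent of $\bR$. Up to a constant, $\log\det\bR^2$ is a sum of logarithms of independent $\chi^2$ variables, so its characteristic function has no zeros. Taking determinants in \eqref{small}, we deduce from \eqref{exact} that
\[
\det(\bU'\bSigma^{-1}\bU)\stackrel{d}{=}\rho^n/\det(\bU'\bSigma\bU).
\]
By eigenvalue interlacing, $\det(\bU'\bSigma^{-1}\bU)$ and $1/\det(\bU'\bSigma\bU)$ have the same essential supremum, namely the product of the $n$ largest eigenvalues of $\bSigma^{-1}$. So $\rho=1$. The matrix $\bU'\bSigma^{-1}\bU-(\bU'\bSigma\bU)^{-1}$ is positive semidefinite, and it vanishes only if the range of $\bU$ is invariant under $\bSigma$. Thus almost every $n$-dimensional subspace is invariant, and $\bSigma$ is a multiple of $\bI$.
\end{proof}

We finish with some values of the formulas above; no simulation is involved. The example of \cite{BP} is $H=0.2\delta_1+0.4\delta_3+0.4\delta_{10}$. For this law, $e^{L_H(w)}$ is approximately $2.68$, $3.95$ and $5.40$ at $w=0$, $1/2$ and $1$. At $c=2$, the means of $Q^-$ and $Q^+$ therefore have the ratio $1.47$ and their harmonic means have the ratio $1.37$. No single factor works, in agreement with Theorem \ref{th1}(iii).

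Table \ref{tab} describes the class $\mathcal H(c,1)$. For $c\leq2$, every member of this class is very close to the free log-normal law in the sense of $\Delta$, although the two inverses are far apart in the Frobenius norm. The bound becomes weak for large $c$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$c$ & $1.25$ & $1.5$ & $2$ & $5$\\
\hline
factor $\rho$ & $1.22$ & $1.40$ & $1.65$ & $2.23$\\
asymptotic $NFL$ & $0.49$ & $0.95$ & $1.72$ & $3.95$\\
$h_{1/c}$ & $0.87$ & $0.79$ & $0.69$ & $0.44$\\
bound on $\Delta(c,1)$ & $3\cdot10^{-11}$ & $5\cdot10^{-6}$ & $2\cdot10^{-3}$ & $0.24$\\
\hline
\end{tabular}
\caption{Proportional inverses for $t=1$. The last row is the bound of Theorem \ref{th3}(i), rounded upwards.}\label{tab}
\end{table}

\section{Summary}

The limiting spectra of the Moore-Penrose inverse and of the reflexive inverse are determined by the same function $L_H$, evaluated at arguments which differ by $1-1/c$. They have the same shape exactly when $L_H$ is linear up to a function with this period. Apart from a point mass, this excludes every population with an algebraic Stieltjes transform. The free log-normal law has the property at every ratio. It is characterized by any infinite set of ratios, and by two ratios with incommensurable values of $1-1/c$. For this law the spectrum of the reflexive inverse is estimated consistently by that of $\hat\rho\,\bS^+$, and Brownian covariance matrices give an exact version of the proportionality in finite samples.

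At a single ratio other solutions exist, and their largest deviation from the free log-normal law has the exact order $\sqrt\theta\,e^{-2\pi h/\theta}$ as $c\to1$. We have not identified the leading constant, and we do not claim that the bound of Theorem \ref{th3}(i) is sharp for fixed $c$.

\end{document}
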